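\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}

\title{On the Worst-Case Loss of Weight Matrices\\ under the Free Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transcription factor binding sites are usually predicted with a weight matrix (WM), although the physics of binding leads to a free energy (FE) model under which the WM is inconsistent. We determine the order of the resulting loss. Let $I$ be the information content of the WM. For every motif width, energy matrix and protein concentration, the WM captures all but $\log(1+I)+O(1)$ nats of the information in the sites. After giving up $\eps$ in recall, its hit rate on background sequence is within a factor $I^{O(\log(1/\eps))}$ of the best possible as $I$ grows. This is polylogarithmic in the rarity of the sites, and an example with two mismatch energies shows that the order of the exponent is exact. If the energies at each position are bounded, the factor does not depend on $I$. For long motifs with bounded non-lattice energies and saturated binding, the WM attains the ideal error rate after its threshold is lowered by half the logarithm of the width. With the plug-in threshold it finds a vanishing fraction of the sites. A polynomial guarantee also holds for dinucleotide matrices under a Markov background.
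\end{abstract}

\section{Introduction}

A transcription factor (TF) binds short pieces of DNA that resemble one another, and motif detection asks which pieces of a genome it will bind. The standard tool is the weight matrix (WM), which records the letter frequencies at each position of the known sites. A new sequence is scored by summing log-ratios of these frequencies to the background frequencies. Biophysics suggests a different description, the free energy (FE) model, in which the binding probability is a logistic function of an additive energy (Djordjevic et al., 2003). In statistical terms, the WM is a naive Bayes classifier and the FE model is a logistic regression with independent categorical covariates.

The two descriptions disagree, because selecting sequences by their total energy makes the positions dependent. Berg and von Hippel (1987) argued from statistical mechanics that WM scores are nevertheless approximately proportional to energies. Schneider et al. (1986) observed that the information content of a WM is often close to the amount needed to locate the sites. On the other hand, saturation of binding distorts the WM (Djordjevic et al., 2003; Ruan and Stormo, 2017). Zhou (2010) derived the asymptotic bias of the WM under the FE model and expressed the resulting excess error as a sum over sequences. For five proteins, this sum was 14\% to 56\% of the ideal error rate.

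Zhou's formula has to be evaluated separately for each energy matrix, and it leaves the general question open. How bad can a WM be when the FE model is true? How much of the loss comes from a wrong ranking of sequences, and how much from a wrong threshold? Sites are rare, so a useful answer must be relative to their frequency $q$, which may be exponentially small in the motif width.

Existing theory does not give such an answer. Efron (1975), Ng and Jordan (2002) and Zheng et al. (2023) compare how fast generative and discriminative classifiers approach their own limits. Conditional limit theorems and exact tail asymptotics (Bahadur and Ranga Rao, 1960; Csisz\'ar, 1984; Diaconis and Freedman, 1988) justify the Berg--von Hippel approximation for identically distributed summands. With Gaussian covariates, the mean of the rare class points in the correct direction by rotational symmetry (see Mazumdar et al., 2026), a property that sequences lack. The closest result we know for arbitrary coefficients is due to Keller and Klein (2019, Theorem 1.1). For a sharp threshold on the uniform binary cube with $q\le1/2$, it implies that the information content is within a constant factor of $\log(1/q)$. A constant factor on this scale leaves room for the loss of a power of $1/q$ in prediction.

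In this article we show that the loss is at most a power of $\log(1/q)$ for every FE model, and that such a loss does occur. Section~\ref{sec:models} describes the models and the measure of loss. Section~\ref{sec:theory} gives the general bound and its sharpness, followed by results on bounded energies, the choice of threshold and Markov backgrounds. Section~\ref{sec:disc} is a discussion, and the longer proofs are in the Appendices. The results apply equally to naive Bayes classification of other categorical data that follow a logistic model with independent covariates.

\section{Models}\label{sec:models}

Let $\A=\{1,\dots,J\}$ be the alphabet, with $J\ge2$, and let $w$ be the motif width. The background probabilities satisfy $\theta_{0j}\ge\rho>0$. We also write $\theta_0$ for the i.i.d.\ law on $\A^w$. Logarithms are natural unless a base is shown. Positive constants $c$ and $C$ may change from line to line, and depend only on $\rho$ unless stated otherwise.

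We write $\KL$ for relative entropy and $H^2(P,Q)=\sum_x\{\sqrt{P(x)}-\sqrt{Q(x)}\}^2$. Recall that $H$ is a metric and $H^2\le\KL$. If $P$ has marginals $P_i$ and $Q$ is a product law, then
\begin{equation}\label{eq:pyth}
\KL(P\|Q)=\KL(P\|\textstyle\prod_iP_i)+\sum_i\KL(P_i\|Q_i).
\end{equation}
We also use an inequality of Birg\'e and Massart (1998), which is verified in Appendix A: for $0<\delta\le1$,
\begin{equation}\label{eq:BM}
P\le Q/\delta\quad\Longrightarrow\quad \KL(P\|Q)\le\{2+\log(1/\delta)\}H^2(P,Q).
\end{equation}

\subsection{The free energy model}

In the free energy model (FEM) of Zhou (2010), a sequence $X$ is drawn from $\theta_0$, and the binding indicator $Y$ satisfies
\[
P(Y=1\mid X=x)=\sigma(h(x)),\qquad h(x)=\beta_0+\sum_{i=1}^w\beta_{ix_i},\qquad \sigma(u)=\frac1{1+e^{-u}}.
\]
The $\beta_{ij}$ are negative energies in thermal units, and $\beta_0$ includes the log-concentration of the TF. They are arbitrary real numbers. Put $q=P(Y=1)$. The distribution of binding sites and its log-likelihood ratio are
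\[
P^+(x)=\theta_0(x)\sigma(h(x))/q,\qquad \ell(x)=\log\{P^+(x)/\theta_0(x)\}.
\]

\subsection{The weight matrix procedure}

Let $\theta_{ij}=P^+(X_i=j)$, let $\theta_i$ be the $i$th row of this matrix, and put $\Theta(x)=\prod_i\theta_{ix_i}$. As the number of observed sites grows, the WM score converges to
\[
s(x)=\log\{\Theta(x)/\theta_0(x)\}.
\]
A WM rule predicts a site when $s(x)\ge\tau$. The \emph{plug-in rule} takes $\tau=\log\{(1-q)/q\}$. The information content of the matrix is $I=\KL(\Theta\|\theta_0)$, and the full information in the sites is $D=\KL(P^+\|\theta_0)$. By (\ref{eq:pyth}), $D-I=\KL(P^+\|\Theta)$, and
\[
I\le D\le\min\{\log(1/q),\ w\log(1/\rho)\}.
\]

\subsection{Comparison}

A rule that accepts a set $A\subset\A^w$ has \emph{recall} $P^+(A)$ and \emph{hit rate} $\theta_0(A)$. The hit rate is the $P$-value of a motif scan, and the precision of the rule is $qP^+(A)/\theta_0(A)$. The smallest hit rates at recall $p$, among all rules and among WM rules, are
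\[
\alpha^*(p)=\min\{\theta_0(A):P^+(A)\ge p\},\qquad
\alpha^m(p)=\min\{\theta_0(s\ge\tau):P^+(s\ge\tau)\ge p\}.
\]
For $0<\eps<1$ we define the \emph{loss} of the WM by
\begin{equation}\label{eq:loss}
\Lambda(\eps)=\sup_{\eps<p\le1}\frac{\alpha^m(p-\eps)}{\alpha^*(p)}.
\end{equation}
Thus the WM can match the recall of any classifier to within $\eps$, with at most $\Lambda(\eps)$ times its hit rate. The loss depends only on how $s$ ranks sequences, and it is defined in the same way for any other score.

\section{Theoretical results}\label{sec:theory}

The link between the two models is the family of Berg--von Hippel distributions
\[
Q_\lambda(x)=\theta_0(x)e^{\lambda h(x)}/M(\lambda),\qquad 0\le\lambda\le1,
\]
where $M(\lambda)$ is the normalizing constant. Each $Q_\lambda$ is a product law, and $\E_\lambda$ denotes its expectation. Put
\[
g(u)=\sigma(u)e^{-\lambda u},\qquad \gamma=\E_\lambda g(h)=q/M(\lambda),\qquad G=1/\gamma.
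\]
Since $g\le1$,
\begin{equation}\label{eq:dom}
P^+=Q_\lambda\, g(h)/\gamma\le G\,Q_\lambda.
\end{equation}
Three lemmas lead to the main bound. The first says that $G$ can be made small.

\begin{lemma}\label{lm:dom}
For every FEM there is $\lambda\in[0,1]$ with $G\le C(1+I)$.
\end{lemma}

\begin{proof}
If $Q_0(h\ge0)\ge1/2$, take $\lambda=0$. If $Q_1(h\ge0)\le1/2$, take $\lambda=1$, for which $g(u)=\sigma(-u)$. In both cases $\gamma\ge1/4$. Otherwise, by continuity, we can choose $\lambda\in(0,1)$ with
\begin{equation}\label{eq:median}
Q_\lambda(h\ge0)=1/2.
\end{equation}
Let $v=\lambda h(X)$ and $a_0=\E_\lambda[e^{-v}1\{v\ge0\}]$, so that $\gamma\ge a_0/2$. Let $r_i=\lambda(\max_j\beta_{ij}-\min_j\beta_{ij})$ and $W=\sum_i\min(1,r_i^2)$.

Let $v^{(i)}$ be the value of $v$ after $X_i$ is resampled independently from $Q_{\lambda,i}$. Markov's inequality for $e^{-v^{(i)}}$ gives
\[
P(v^{(i)}<1\mid X)\le e^{1-v}\,\frac{e^{\lambda\beta_{iX_i}}}{\sum_j\theta_{0j}e^{\lambda\beta_{ij}}}\le\frac{e^{1-v}}\rho .
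\]
Take $f(v)=\min\{\max(v,0),1\}$. The difference $f(v)-f(v^{(i)})$ is at most $\min(1,r_i)$, and it is positive only if $v\ge0$ and $v^{(i)}<1$. The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives
\[
\Var f(v)\le\sum_i\E\{f(v)-f(v^{(i)})\}_+^2\le eWa_0/\rho.
\]
By (\ref{eq:median}), $f(v)=0$ with probability at least $1/2$, and $f(v)=1$ with probability at least $1/2-ea_0$. So either $a_0>1/(4e)$ or $\Var f(v)\ge1/8$. Hence
\begin{equation}\label{eq:GW}
G\le\max(8e,\ 16eW/\rho).
\end{equation}

It remains to bound $W$. The numbers $y_j=\{Q_{\lambda,i}(j)/\theta_{0j}\}^{1/2}$ satisfy $y_{\min}\le1\le y_{\max}$ and $y_{\max}/y_{\min}=e^{r_i/2}$. Thus $y_{\max}-y_{\min}\ge\min(1,r_i)/3$, and $H^2(Q_{\lambda,i},\theta_0)\ge\rho\min(1,r_i^2)/18$. By (\ref{eq:pyth}) and (\ref{eq:dom}), $\sum_i\KL(\theta_i\|Q_{\lambda,i})\le\log G$. The triangle inequality for $H$ now yields
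\begin{equation}\label{eq:WI}
W\le(36/\rho)(\log G+I).
\end{equation}
So $G\le C(1+\log G+I)$, which implies the claim.
\end{proof}

Domination controls $Q_\lambda$, whereas the procedure uses $\Theta$. The second lemma shows that $\Theta$ cannot be much smaller than $Q_\lambda$ on any substantial group of sites.

\begin{lemma}\label{lm:tail}
Let $P$ be a positive law on $\A^m$ with marginals $\theta_i$, and let $\Theta=\prod_i\theta_i$. Suppose that $P\le GQ$ for a product law $Q$. If $P(B)\ge\delta$ and $P'=P(\cdot\mid B)$, then
\[
\E_{P'}\log\frac Q\Theta\le\sum_i\KL(P'_i\|\theta_i)\le u(G,\delta):=2\Big(2+\log\frac1\delta\Big)\log\frac{G^2}\delta .
\]
Consequently $P\{\log(Q/\Theta)>u(G,\delta)\}<\delta$.
\end{lemma}

\begin{proof}
The expectation equals $\sum_i\{\KL(P_i'\|\theta_i)-\KL(P'_i\|Q_i)\}$, which gives the first inequality. Since $P_i'\le\theta_i/\delta$, inequality (\ref{eq:BM}) and the triangle inequality give
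\[
\KL(P_i'\|\theta_i)\le2\{2+\log(1/\delta)\}\{\KL(P'_i\|Q_i)+\KL(\theta_i\|Q_i)\}.
\]
We have $P'\le(G/\delta)Q$ and $P\le GQ$. By (\ref{eq:pyth}), the last two terms therefore sum over $i$ to at most $\log(G/\delta)$ and $\log G$. Finally, if the event $\{\log(Q/\Theta)>u(G,\delta)\}$ had probability at least $\delta$, taking it as $B$ would give a contradiction.
\end{proof}

\begin{lemma}\label{lm:roc}
Suppose that a score $s$ satisfies $\theta_0(s\ge\tau)\le\kappa e^{-\tau}$ for all $\tau$, and that $P^+(\ell-s>U)\le\eps/2$. Then $\Lambda(\eps)\le2\kappa e^U/\eps$.
\end{lemma}

\begin{proof}
Fix $p>\eps$, and let $t$ be the largest value of $\ell$ with $P^+(\ell\ge t)\ge p-\eps/2$. If $P^+(A)\ge p$, then
\[
\theta_0(A)\ge e^{-t}P^+(A\cap\{\ell\le t\})\ge e^{-t}\eps/2.
\]
The rule $\{s\ge t-U\}$ has recall at least $p-\eps$ and hit rate at most $\kappa e^{U-t}$.
\end{proof}

\subsection{Loss under an arbitrary FEM}

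By Markov's inequality, the log-ratio of any probability law to $\theta_0$ satisfies the first condition of Lemma~\ref{lm:roc} with $\kappa=1$. For the WM score, $\ell-s\le\log G+\log(Q_\lambda/\Theta)$. By Lemma~\ref{lm:tail}, the second condition holds with $U=\log G+u(G,\eps/2)$. Writing $L=\log(2/\eps)$, we find
\begin{equation}\label{eq:LG}
\Lambda(\eps)\le G^{9+4L}(2/\eps)^{5+2L}.
\end{equation}
Also $D-I=\KL(P^+\|\Theta)\le\KL(P^+\|Q_\lambda)\le\log G$. With Lemma~\ref{lm:dom}, this proves parts (a) and (b) of the main theorem. Part (c) is proved in Appendix A.

\begin{theorem}\label{th:main}
There is a constant $C=C(\rho)$ such that the following hold for every FEM.
\begin{enumerate}
\item[(a)] $0\le D-I\le\log(1+I)+C$.
\item[(b)] For all $\eps\in(0,1)$,
\[
\Lambda(\eps)\le\{C(1+I)/\eps\}^{9+4\log(2/\eps)}.
\]
\item[(c)] Let $n_{ij}$ be the letter counts in $n$ independent binding sites, and let $\hat\Lambda$ be the loss of the matrix $\hat\theta_{ij}=(n_{ij}+1)/(n+J)$. With probability at least $1-\delta$, for all $\eps\in(0,1)$,
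\[
\hat\Lambda(\eps)\le\exp\Big\{\frac{(J-1)w}{\delta(n+1)}\Big\}\{C(1+I)/\eps\}^{17+8\log(2/\eps)}.
\]
\end{enumerate}
\end{theorem}

Because $I\le\log(1/q)$, the loss is polylogarithmic in $1/q$. By (c), of order $w$ observed sites suffice for such a guarantee, however rare the sites are.

The constant does not depend on $h$, so (a) persists when $h$ is multiplied by a factor tending to infinity. In that limit binding is determined by a sharp energy threshold, $D=\log(1/q)$, and
\[
\log(1/q)-\log\{1+\log(1/q)\}-C\le I\le\log(1/q).
\]
This is a rigorous form of the relation observed by Schneider et al. (1986). It replaces the constant factor in the result of Keller and Klein (2019) by an additive error of order $\log\log(1/q)$.

\subsection{A matching lower bound}

One might expect a constant in place of the power of $I$. The following TF shows that this is impossible. It tolerates $k-1$ mismatches to a consensus anywhere, and it tolerates $k$ mismatches if they all lie in the first half of the motif.

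Suppose that sites of the first kind form a minority, of proportion $3\eps$. The WM then sees few mismatches in the second half, and charges each of them about $\log(1/\eps)$ too much. A minority site has about $k/2$ such mismatches, where $k$ is of order $\log w$. A threshold low enough to recover these sites also admits many unbound sequences with extra mismatches in the first half. Appendix B carries out the calculation.

\begin{theorem}\label{th:lower}
Fix the background probabilities and $\eps\in(0,1/64)$. There is a sequence of FEMs, each with only two distinct mismatch energies, along which $I\to\infty$ and
\[
\Lambda(\eps)\ge I^{\log_4(1/\eps)-3}.
\]
\end{theorem}

Together, Theorems~\ref{th:main} and~\ref{th:lower} give the order of the worst-case exponent. For $\eps<1/64$,
\[
\log_4\frac1\eps-3\ \le\ \lim_{t\to\infty}\ \sup_{\text{FEM}:\ I\ge t}\frac{\log\Lambda(\eps)}{\log I}\ \le\ 9+4\log\frac2\eps .
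\]
The lower bound concerns the ranking, so it cannot be removed by recalibrating the score.

\subsection{Bounded energies}

The energies in Theorem~\ref{th:lower} grow with $w$. Suppose instead that the effect of one substitution is bounded:
\begin{equation}\label{eq:K}
\max_j\beta_{ij}-\min_j\beta_{ij}\le K,\qquad i=1,\dots,w.
\end{equation}
The positions can then be divided into two groups, on each of which $P^+$ is dominated by a constant multiple of $Q_\lambda$. The remaining factor $G$ is cancelled by the spread of the WM score. Appendix C proves the following.

\begin{theorem}\label{th:bounded}
Under (\ref{eq:K}), $\Lambda(\eps)\le(C/\eps)^{C\log(2/\eps)}$ for all $\eps\in(0,1)$, where $C$ depends only on $\rho$ and $K$.
\end{theorem}

No condition is placed on the width, on the concentration or on the arithmetic structure of the energies.

\subsection{The choice of threshold}

We now consider the misclassification rate $R$, which is the criterion of Zhou (2010). Let $R^*$ be the error rate of the ideal rule $\{h\ge0\}$, and $R(\tau)$ that of $\{s\ge\tau\}$. In addition to (\ref{eq:K}), assume that for some $\eta>0$,
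\begin{align}
&\E_\lambda h=0\quad\text{for some }\lambda\in[\eta,1-\eta],\label{eq:sat}\\
&\sum_{i=1}^w\sin^2\{\xi(\beta_{i1}-\beta_{i2})/2\}\ge\eta w\min(1,\xi^2)\quad\text{for }|\xi|\le\log w.\label{eq:nl}
\end{align}
Condition (\ref{eq:sat}) says that sites are rare and that binding is saturated. Each $\lambda\in(0,1)$ arises from exactly one value of $\beta_0$.

Condition (\ref{eq:nl}) keeps the energies away from a lattice. For some $\eta>0$, it holds almost surely for all large $w$ if the rows of $\beta$ are bounded and i.i.d.\ and $\beta_{11}-\beta_{12}$ has a density. Indeed, each summand then has mean at least $c\min(1,\xi^2)$ by the Riemann--Lebesgue lemma. After division by $\min(1,\xi^2)$ the summands are uniformly bounded and Lipschitz in $\xi$, so Hoeffding's inequality on a grid gives uniform convergence.

Define
\[
R_\infty(\lambda)=\frac{\sin\pi\lambda}\pi\int_{-\infty}^\infty\frac{e^{-\lambda u}}{1+e^{|u|}}\,du\ \in(0,1).
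\]

\begin{theorem}\label{th:generic}
Assume (\ref{eq:K}), (\ref{eq:sat}) and (\ref{eq:nl}), and let $w\to\infty$. The following hold uniformly for fixed $\rho$, $K$ and $\eta$.
\begin{enumerate}
\item[(a)] $\log(\theta_{ij}/\theta_{0j})=\lambda\beta_{ij}+c_i+O(1/w)$ for some constants $c_i$, and $D-I=\frac12\log w+O(1)$.
\item[(b)] The threshold $\tau^*=-\log M(\lambda)$ equals $\log(1/q)-\frac12\log w+O(1)$, and
\[
R(\tau^*)/R^*=1+O(w^{-1/2}).
\]
\item[(c)] The plug-in rule has recall $O(w^{-1/2})$, and its error rate is $\{1/R_\infty(\lambda)+o(1)\}R^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. Part (a) is the Berg--von Hippel relation, with an error small enough to be summed over all positions. It also shows that the logarithm in Theorem~\ref{th:main}(a) is necessary.

In this regime the bias derived by Zhou (2010) is, to first order, a shrinkage of all coefficients by the common factor $\lambda$. The bias is large, but it has no asymptotic cost if the threshold is chosen correctly. The plug-in rule, in contrast, is asymptotically no better than predicting no sites at all. For example, $R_\infty(1/2)=2/\pi$, so at $\lambda=1/2$ it makes about 57\% more errors than the ideal rule. As $\lambda\to0$, the ratio $1/R_\infty(\lambda)$ is unbounded.

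\subsection{FEM with Markov background}

Finally, replace $\theta_0$ by a first order Markov chain $\psi_0$ whose initial and transition probabilities are at least $\rho$, and let $w\ge2$. Let $\Theta^{(2)}$ be the inhomogeneous Markov chain that agrees with $P^+$ on every pair of adjacent positions. This is the weight array model of Zhang and Marr (1993). Define $\Lambda$ by (\ref{eq:loss}), with background $\psi_0$ and score $s=\log(\Theta^{(2)}/\psi_0)$. Appendix E proves the following.

\begin{theorem}\label{th:markov}
For every FEM with Markov background,
\[
\KL(P^+\|\Theta^{(2)})\le\log w+C,\qquad \Lambda(\eps)\le(Cw/\eps)^{C\log(2/\eps)}\quad(0<\eps<1).
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The results separate two effects of using a WM when binding follows the FEM. The effect on ranking is limited. It is polylogarithmic in $1/q$ in the worst case, bounded when the energies are bounded, and asymptotically harmless to the error rate in the setting of Theorem~\ref{th:generic}. The effect on the threshold can be severe, because the WM fits a product law to sites that lie in a thin energy shell. This suggests that empirical comparisons of the two approaches should fit the WM threshold to data before attributing a difference to the matrix.

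Several questions remain. The constants in the upper and lower exponents do not match. The bounds describe orders of growth and are not numerically useful for a motif of width ten. In particular, we have not shown how much of the excess error reported by Zhou (2010) for real proteins is due to the threshold. Theorem~\ref{th:markov} uses dinucleotide frequencies, and gives no guarantee for a mononucleotide matrix combined with a Markov background. Energies with interaction terms are also outside our analysis.

\section*{Appendices}

\subsection*{Appendix A: Inequality (\ref{eq:BM}) and Theorem~\ref{th:main}(c)}

With $y^2=P(x)/Q(x)$, inequality (\ref{eq:BM}) follows by summing
\[
2y^2\log y-y^2+1\le\{2+2(\log y)_+\}(y-1)^2
\]
against $Q$. For $y\ge1$, the right side minus the left side vanishes at $1$ together with its derivative, and its second derivative is $6-4/y-2/y^2\ge0$. For $y\le1$, the bound $\log y\le2(y-1)/(y+1)$ shows that the difference is at least $(1-y)^3/(1+y)$.

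For part (c), put $\chi=\sum_i\log\sum_j\theta_{ij}^2/\hat\theta_{ij}$, which is nonnegative by the Cauchy--Schwarz inequality. The binomial bound $\E(n_{ij}+1)^{-1}\le\{(n+1)\theta_{ij}\}^{-1}$ and Jensen's inequality give $\E\chi\le(J-1)w/(n+1)$. Hence $\chi\le(J-1)w/\{\delta(n+1)\}$ with probability at least $1-\delta$.

Fix the sample, and let $P'=P^+(\cdot\mid B)$ with $P^+(B)\ge\eps/2$. Jensen's inequality gives
\[
\E_{P'_i}\log(\theta_i/\hat\theta_i)\le\KL(P'_i\|\theta_i)+\log\sum_j\theta_{ij}^2/\hat\theta_{ij}.
\]
By Lemma~\ref{lm:tail}, $\E_{P'}\log(Q_\lambda/\hat\Theta)\le2u(G,\eps/2)+\chi$. As in that lemma, $\log(Q_\lambda/\hat\Theta)$ exceeds this bound with $P^+$-probability less than $\eps/2$. Apply Lemma~\ref{lm:roc} with $\kappa=1$ and $U=\log G+2u(G,\eps/2)+\chi$, and then Lemma~\ref{lm:dom}. \qed

\subsection*{Appendix B: Proof of Theorem~\ref{th:lower}}

Call every letter other than $1$ a mismatch. Put $p=3\eps$ and $\nu=(1-\theta_{01})/\theta_{01}$. For $k\to\infty$, let
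\[
m=\lceil(1-p)k2^{k-1}/(p\nu)\rceil,\qquad w=2m.
\]
Let $N_1$ and $N_2$ count the mismatches in the two halves of the motif, and take
\[
h=\omega\Big\{k+\frac1{4k}-N_1-\Big(1+\frac1{2k}\Big)N_2\Big\},\qquad\omega>0.
\]
Then $h>0$ on $E=E_1\cup E_2$ and $h<0$ elsewhere, where
\[
E_1=\{N_1=k,\ N_2=0\},\qquad E_2=\{N_1+N_2\le k-1\}.
\]
Choose $\omega$ so large that $P^+$ is within $1/m$ of $\theta_0(\cdot\mid E)$ in total variation.

Since $k^2/m\to0$,
\[
\frac{\theta_0(E_2)}{\theta_0(E_1)}=\frac{\sum_{l<k}\nu^l\binom{2m}l}{\nu^k\binom mk}\sim\frac{k2^{k-1}}{\nu m}\to\frac p{1-p}.
\]
Given $E_2$, we have $N_1+N_2=k-1$ with probability tending to one. On that event $N_2$ is hypergeometric, so $N_2/k\to1/2$ in probability. The means of $N_1$ and $N_2$ under $P^+$ are therefore
\[
\mu_1=(1-p/2+o(1))k,\qquad \mu_2=(p/2+o(1))k.
\]
Positions within a half are exchangeable, and the letter at a mismatch is distributed in proportion to $\theta_0$. Hence, for a constant $s_0$,
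\[
s=s_0-\Delta_1N_1-\Delta_2N_2,\qquad\Delta_r=\log\{\nu(m-\mu_r)/\mu_r\}.
\]
Here $\Delta_1=k\log2+O(1)$ and $\Delta_2-\Delta_1\to d:=\log\{(2-p)/p\}$.

Let $j$ be the largest integer with $(j+1)\log2<d/2$. Since $(2-p)/p>1/(2\eps)$, we have $j>\log_4(1/\eps)-5/2>0$. Choose $\zeta>0$ with $(j+1)\log2<(1/2-\zeta)d$. The set
\[
E_3=\{N_1+N_2=k-1,\ N_2\ge(1/2-\zeta)k\}
\]
has $P^+(E_3)\to3\eps$. For large $k$, a WM rule with recall at least $1-2\eps$ must therefore accept some sequence in $E_3$. The score of that sequence is at most
\[
s_0-(k-1)\Delta_1-(1/2-\zeta)k(\Delta_2-\Delta_1)<s_0-(k+j)\Delta_1.
\]
So the rule accepts all of $\{N_1=k+j,\ N_2=0\}$, and
\[
\alpha^m(1-2\eps)\ge\theta_0(E_1)\,\nu^j\binom m{k+j}\Big/\binom mk=\theta_0(E_1)\,w^{j-o(1)}.
\]
On the other hand, $\alpha^*(1-\eps)\le\theta_0(E)\sim\theta_0(E_1)/(1-p)$. Thus $\Lambda(\eps)\ge w^{j-o(1)}$. Every row of $\Theta$ concentrates on the letter $1$, so $I\sim w\log(1/\theta_{01})$. The claim follows for all large $k$. \qed

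\subsection*{Appendix C: Proof of Theorem~\ref{th:bounded}}

Constants here depend on $\rho$ and $K$. Let $Z$ be a sum of independent variables, each with range at most $K$. By the Berry--Esseen theorem, whose constant is less than one (Shevtsova, 2010), the distribution function of $Z$ is within $K/\sqrt{\Var Z}$ of the normal one with the same mean and variance. In particular, for every interval $B$ of length $b$,
\begin{equation}\label{eq:BE}
P(Z\in B)\le(b+2K)/\sqrt{\Var Z}.
\end{equation}

Take $\lambda$ from the proof of Lemma~\ref{lm:dom}. By (\ref{eq:LG}), we may assume that $G$ exceeds a large constant. Then (\ref{eq:median}) holds, and $W$ is large by (\ref{eq:GW}). All cell probabilities of $Q_\lambda$ are at least $\rho e^{-K}$. So the variance $V$ of $v=\lambda h$ under $Q_\lambda$ lies between $cW$ and $CW$. Divide the positions into sets $S_1$ and $S_2$, each contributing at least $V/3$ to this variance.

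\emph{Domination on each set.} Put $a=\lambda/(1-\lambda)$. Let $\phi(v)=e^{-v}$ for $v\ge0$ and $\phi(v)=e^{v/a}$ for $v<0$, so that $\phi(v)/2\le g(h)\le\phi(v)$. Put
\[
b_0=80(K+1),\qquad b=\min\{\max(a,b_0),\sqrt V\}.
\]
We may assume $\sqrt V\ge b_0$. The set $\{\phi\ge e^{-t}\}$ is an interval of length $(1+a)t$. Applying (\ref{eq:BE}) to the positions outside $S_r$ gives
\[
\E_\lambda\{g(h)\mid X_{S_r}\}\le\min\{1,\ C(1+a)/\sqrt V\}\le Cb/\sqrt V,\qquad r=1,2.
\]
Zero is a median of $v$, so $|\E_\lambda v|\le\sqrt V$. The standard normal density exceeds $1/20$ on $[-2,2]$. By the Berry--Esseen theorem, each of the intervals $[0,b]$ and $[-b,0)$ therefore has probability at least $b/(40\sqrt V)$. If $a\le b_0$, then $\phi\ge e^{-b_0}$ on the first interval. If $a>b_0$, then $\phi\ge e^{-1}$ on the second. In both cases $\gamma\ge cb/\sqrt V$.

It follows that $G\le C\sqrt V$. By (\ref{eq:dom}), it also follows that the marginal of $P^+$ on each $S_r$ is at most $C$ times that of $Q_\lambda$. Applying Lemma~\ref{lm:tail} to the two marginals gives
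\begin{equation}\label{eq:halves}
P^+\{\ell-s>\log(C\sqrt V)+2u(C,\eps/4)\}\le\eps/2.
\end{equation}

\emph{Spread of the score.} Since $\log\sigma$ is 1-Lipschitz, the function
\[
s_i(j)=\log(\theta_{ij}/\theta_{0j})=\log\{P(Y=1\mid X_i=j)/q\}
\]
has range $d_i\le K$. Thus $\theta_{ij}\ge\rho e^{-K}$ and $\Var_{\theta_i}s_i\ge cd_i^2$. Hoeffding's lemma and the identity $\E_{\theta_i}e^{-s_i}=1$ give $\KL(\theta_i\|\theta_0)\le d_i^2/8$. Hence $\Var_\Theta s\ge cI$. Also $I\ge cV$, by (\ref{eq:WI}), Lemma~\ref{lm:dom} and the fact that $W$ is large. Summing (\ref{eq:BE}) over unit intervals, we get
\[
\theta_0(s\ge\tau)=\E_\Theta[e^{-s}1\{s\ge\tau\}]\le Ce^{-\tau}/\sqrt V.
\]
Apply Lemma~\ref{lm:roc} with $\kappa=C/\sqrt V$ and (\ref{eq:halves}). The factors $\sqrt V$ cancel, leaving $\Lambda(\eps)\le Ce^{2u(C,\eps/4)}/\eps$, which is of the stated form. \qed

\subsection*{Appendix D: Proof of Theorem~\ref{th:generic}}

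Constants here depend on $\rho$, $K$ and $\eta$, and $\lambda$ is given by (\ref{eq:sat}). The cell probabilities of $Q_\lambda$ are at least $\rho e^{-K}$. Letting $\xi\to0$ in (\ref{eq:nl}) shows that $V=\Var_\lambda h$ lies between $cw$ and $Cw$. In particular, by (\ref{eq:BE}), every unit interval contains $h$ with $Q_\lambda$-probability $O(w^{-1/2})$.

\emph{A local expansion.} Let $Z$ be $h(X)$ with its $k$th summand replaced by a number $y\in[\min_j\beta_{kj},\max_j\beta_{kj}]$. Under $Q_\lambda$, it has mean $O(1)$ and variance $V_k=V+O(1)$. Let $\varphi$ be its characteristic function. The characteristic function $\varphi_l$ of $\beta_{lX_l}$ satisfies
\[
1-|\varphi_l(\xi)|^2\ge c\sin^2\{\xi(\beta_{l1}-\beta_{l2})/2\}.
\]
By (\ref{eq:nl}), $|\varphi(\xi)|\le\exp\{-cw\min(1,\xi^2)\}$ for $|\xi|\le\log w$ and large $w$. For $|\xi|$ below a small constant, Taylor expansion of $\log\varphi$ gives
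\begin{equation}\label{eq:cf}
\varphi(\xi)=e^{-V_k\xi^2/2}+O\{(|\xi|+w|\xi|^3)e^{-cw\xi^2}\}.
\end{equation}
The same estimates hold for $h$ itself.

The Fourier transform of $g$ is $\hat g(\xi)=\pi/\sin\{\pi(\lambda+\mathrm i\xi)\}$. It satisfies $\hat g(\xi)=\hat g(0)+O(|\xi|)$ and $|\hat g(\xi)|\le Ce^{-\pi|\xi|}$. For $F_k(y)=\E_\lambda g(Z)$, Fourier inversion gives
\begin{align*}
F_k(y)&=\frac1{2\pi}\int\hat g(\xi)\varphi(\xi)\,d\xi=\frac{\hat g(0)}{\sqrt{2\pi V}}+O(w^{-1}),\\
F_k'(y)&=\frac1{2\pi}\int\mathrm i\xi\,\hat g(\xi)\varphi(\xi)\,d\xi=O(w^{-3/2}).
\end{align*}
In both integrals the range $|\xi|>\log w$ contributes $O(w^{-3})$, and the intermediate range contributes an exponentially small amount. Near zero we use (\ref{eq:cf}). The leading term of the second integrand is odd and integrates to zero.

\emph{Part (a).} Since $\gamma=\E_\lambda F_k(\beta_{kX_k})$, we have
\begin{equation}\label{eq:gamma}
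\gamma=\frac{\pi+o(1)}{\sin(\pi\lambda)\sqrt{2\pi V}}.
\end{equation}
By (\ref{eq:dom}) and the bound on $F_k'$,
\[
t_k(j):=\log\frac{\theta_{kj}}{Q_{\lambda,k}(j)}=\log\frac{F_k(\beta_{kj})}\gamma=O(1/w).
\]
This is the first claim. Summing over positions, we obtain
\begin{equation}\label{eq:T}
s-\tau^*=\lambda h+T,\qquad T=\sum_kt_k(X_k),\qquad |T|\le C.
\end{equation}
By (\ref{eq:pyth}), $D-I=\log(1/\gamma)+\gamma^{-1}\E_\lambda\{g(h)\log g(h)\}-\E_\Theta T$. The middle term is $O(1)$, because $g\log g$ has exponential tails and unit intervals have probability $O(w^{-1/2})$. Thus $D-I=\frac12\log w+O(1)$.

\emph{The ideal error rate.} We have $R^*/q=\E_\lambda f(h)/\gamma$, where $f(u)=e^{-\lambda u}/(1+e^{|u|})$. Let $f_b$ be the convolution of $f$ with the normal density of standard deviation $b=(\log w)^{-1/4}$. Since $|f'(u)|\le Ce^{-\eta|u|}$ almost everywhere, $|f-f_b|(u)\le Cbe^{-\eta|u|}$. Hence $\E_\lambda(f-f_b)(h)=o(w^{-1/2})$.

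The transform of $f_b$ is $\int f+O(|\xi|)$ near zero and is bounded by $Ce^{-b^2\xi^2/2}$. The inversion argument above therefore applies, and gives $\E_\lambda f_b(h)=(\int f+o(1))/\sqrt{2\pi V}$. With (\ref{eq:gamma}),
\begin{equation}\label{eq:Rstar}
R^*/q=R_\infty(\lambda)+o(1).
\end{equation}
The function $R_\infty$ is bounded away from zero on $[\eta,1-\eta]$.

\emph{Part (b).} The formula for $\tau^*$ follows from $q=M(\lambda)\gamma$ and (\ref{eq:gamma}). By (\ref{eq:T}), the rules $\{s\ge\tau^*\}$ and $\{h\ge0\}$ can disagree only where $|\lambda h|\le|T|\le C$. A disagreement at $x$ adds $\theta_0(x)\tanh|h(x)/2|$ to the error rate. Since $\theta_0=qe^{-\lambda h}Q_\lambda/\gamma$,
\[
\{R(\tau^*)-R^*\}/q\le C\gamma^{-1}\E_\lambda[\,|T|\,1\{|h|\le C\}].
\]
Divide the positions into two sets, each contributing at least $V/3$ to the variance of $h$, and write $T=T_1+T_2$ accordingly. We have $t_k=O(1/w)$ and $\E_\lambda e^{t_k}=1$, so $\E_\lambda t_k=O(w^{-2})$. By independence, $\E_\lambda T_r^2=O(1/w)$. Conditioning on the $r$th set and applying (\ref{eq:BE}) to the other gives
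\[
\E_\lambda[\,|T_r|\,1\{|h|\le C\}]\le Cw^{-1/2}\E_\lambda|T_r|=O(1/w).
\]
Thus $R(\tau^*)-R^*=O(qw^{-1/2})$, and (\ref{eq:Rstar}) completes the proof of (b).

\emph{Part (c).} By (\ref{eq:sat}), $\lambda$ minimizes the convex function $M$, so $M(\lambda)\le1$ and $q\le\gamma\to0$. The plug-in threshold is therefore $\tau^*+\frac12\log w+O(1)$. By (\ref{eq:T}), the accepted set $A$ lies in $\{\lambda h\ge\frac12\log w-C\}$. Summing over unit intervals gives
\[
\theta_0(A)/q=\gamma^{-1}\E_\lambda[e^{-\lambda h}1_A]=O(w^{-1/2}).
\]
The recall is at most $\theta_0(A)/q$, and the error rate differs from $q$ by at most $\theta_0(A)$. Now use (\ref{eq:Rstar}). \qed

\subsection*{Appendix E: Proof of Theorem~\ref{th:markov}}

Define $Q=Q_\lambda\propto\psi_0e^{\lambda h}$, and choose $\lambda$ as in Lemma~\ref{lm:dom}. Equation (\ref{eq:dom}) still holds. The law $Q$ is a Markov chain with transitions
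\[
Q(X_i=j\mid X_{i-1}=j')\propto\psi_0(j',j)e^{\lambda\beta_{ij}}b_i(j),
\]
where $b_i(j)$ sums the weights of all continuations and $b_i(j)/b_i(l)\le1/\rho$. Two facts follow.
\begin{enumerate}
\item[(i)] The conditional probability of letter $j$ at position $i$ is at most $\rho^{-2}\exp\{\lambda(\beta_{ij}-\max_l\beta_{il})\}$. This also holds for the initial distribution.
\item[(ii)] Any two rows of a transition matrix agree entrywise within a factor $\rho^{-2}$.
\end{enumerate}

\emph{Domination.} If $\lambda$ is $0$ or $1$, then $G\le4$. Otherwise (\ref{eq:median}) holds, and we splice two sequences, a device also used by Keller and Klein (2019). Draw $X$ and $X'$ independently from $Q$, and put $Z^k=(X'_1,\dots,X'_k,X_{k+1},\dots,X_w)$. By (ii), the law of $Z^k$ is at most $\rho^{-2}Q$.

With probability $1/4$ we have $h(Z^0)\ge0>h(Z^w)$, and then $h(Z^{k-1})\ge0>h(Z^k)$ for some $k$. Given $Z^{k-1}$ with $h(Z^{k-1})\ge0$, such a crossing at $k$ has probability at most $J\rho^{-2}e^{-\lambda h(Z^{k-1})}$, by (i). Therefore
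\[
1/4\le wJ\rho^{-4}\,\E_\lambda[e^{-\lambda h}1\{h\ge0\}]\le2wJ\rho^{-4}\gamma .
\]
Since $J\le1/\rho$, this gives $G\le Cw$. Both $\log Q$ and $\log\Theta^{(2)}$ are sums of functions of adjacent pairs, so
\[
\KL(P^+\|\Theta^{(2)})=\KL(P^+\|Q)-\KL(\Theta^{(2)}\|Q)\le\log G.
\]

\emph{Pair marginals.} We claim that every law $P$ satisfies
\begin{equation}\label{eq:pairs}
\sum_{i\ge2}H^2(P_{i-1,i},Q_{i-1,i})\le C\,\KL(P\|Q).
\end{equation}
Let $k_i$ be the conditional relative entropy of $X_i$ given $X_{i-1}$, for $P$ against $Q$, and put $k_1=\KL(P_1\|Q_1)$. The chain rule and convexity give $\sum_ik_i\le\KL(P\|Q)$.

By (ii), each transition matrix of $Q$ is a mixture that gives weight $\rho^2$ to a matrix with equal rows. By convexity and data processing, it contracts $H^2$ by the factor $1-\rho^2$. With $d_i=H(P_i,Q_i)$ and $d_0=0$, the triangle inequality gives
\[
d_i\le\sqrt{k_i}+\sqrt{1-\rho^2}\,d_{i-1},\qquad H(P_{i-1,i},Q_{i-1,i})\le\sqrt{k_i}+d_{i-1}.
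\]
Taking Euclidean norms in the first inequality gives $\sum_id_i^2\le C\sum_ik_i$. The second then gives (\ref{eq:pairs}).

\emph{Conclusion.} Let $P'=P^+(\cdot\mid B)$ with $P^+(B)\ge\delta$. Let $P''$ be the Markov chain with the same adjacent pair marginals as $P'$. Then
\[
\E_{P'}\log\frac Q{\Theta^{(2)}}=\E_{P''}\log\frac Q{\Theta^{(2)}}\le\KL(P''\|\Theta^{(2)})\le\sum_{i\ge2}\KL(P'_{i-1,i}\|P^+_{i-1,i}).
\]
Apply (\ref{eq:BM}) to each term, followed by the triangle inequality and (\ref{eq:pairs}) for $P'$ and for $P^+$. The sum is at most $Cu(G,\delta)$. As in Lemma~\ref{lm:tail}, it follows that $P^+\{\ell-s>\log G+Cu(G,\eps/2)\}\le\eps/2$. Lemma~\ref{lm:roc} holds for any background law, and with $\kappa=1$ it completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R.R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.
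\item Berg, O.G. and von Hippel, P.H. (1987). Selection of DNA binding sites by regulatory proteins. \emph{J. Mol. Biol.} 193, 723--750.
\item Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4, 329--375.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 768--793.
\item Diaconis, P. and Freedman, D.A. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1, 381--410.
\item Djordjevic, M., Sengupta, A.M. and Shraiman, B.I. (2003). A biophysical approach to transcription factor binding site discovery. \emph{Genome Res.} 13, 2381--2390.
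\item Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70, 892--898.
\item Keller, N. and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}; arXiv:1710.07429.
\item Mazumdar, A., Mukherjee, P. and Vardhan, H. (2026). Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181.
\item Ng, A.Y. and Jordan, M.I. (2002). On discriminative vs.\ generative classifiers: a comparison of logistic regression and naive Bayes. \emph{Adv. Neural Inf. Process. Syst.} 14.
\item Ruan, S. and Stormo, G.D. (2017). Inherent limitations of probabilistic models for protein-DNA binding specificity. \emph{PLoS Comput. Biol.} 13, e1005638.
\item Schneider, T.D., Stormo, G.D., Gold, L. and Ehrenfeucht, A. (1986). Information content of binding sites on nucleotide sequences. \emph{J. Mol. Biol.} 188, 415--431.
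\item Shevtsova, I.G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Dokl. Math.} 82, 862--864.
\item Zhang, M.Q. and Marr, T.G. (1993). A weight array method for splicing signal analysis. \emph{Comput. Appl. Biosci.} 9, 499--509.
\item Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C. and Zhu, J. (2023). Revisiting discriminative vs.\ generative classifiers: theory and implications. arXiv:2302.02334.
\item Zhou, Q. (2010). On weight matrix and free energy models for sequence motif detection. \emph{J. Comput. Biol.}; arXiv:1001.0341.
\end{list}

\end{document}
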